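# A Square-Root Law for the Memory of Continual Density Ratio Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual density ratio estimation (CDRE) compares a drifting distribution $q_t$ with an original distribution $p$ whose samples have been discarded. We determine, up to logarithmic factors, how much must be remembered when no model is assumed for $p$, $q_t$ or their ratio. Data points have $d$ bits, and the goal is to reweight the current batch so that it reproduces the $p$-expectations of $2^k$ given bounded critics within $\epsilon$. Everything carried between time steps counts as memory, so a replay buffer costs order $kd/\epsilon^2$ bits.

If the ratio has bounded second moment and batches have a sufficiently large polynomial size, we show that a record of $O(k\sqrt d/\epsilon^2+\log T)$ bits serves $T$ steps with no accumulation of error. Conversely, for worst-case critics, every estimator with batch size $n$ needs $\Omega(k\sqrt d/(\epsilon^2\log^7 n))$ bits, even when the ratio lies in $[1/2,2]$. This lower bound assumes that $\epsilon$ is small and that $k$ and $d$ are each at least logarithmic in the other and in $1/\epsilon$. Thus no polynomial amount of data removes the factor $\sqrt d$. The results are information-theoretic, and our estimator is not computationally efficient.

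## 1 Introduction

A system that learns from a stream often has to refer to data it no longer holds. This happens in two common ways:

1) a model is retrained as the stream evolves, and we want to know what it has forgotten;
2) a model is left unchanged, and we want to know how far its inputs have moved.

Both call for a comparison between an original distribution $p$ and a current distribution $q_t$. Density ratio estimation (DRE) provides one, but it normally needs samples from both.

Y. Chen et al. (2021) introduced CDRE to estimate $p/q_t$ after the samples of $p$ are gone. Their method multiplies estimated ratios of consecutive distributions, as does telescoping DRE (Rhodes et al., 2020). They prove asymptotic normality of one step under a correctly specified model, and note that each step inherits the error of the last. Later work on drifting ratios addresses regret (Zhang et al., 2023) and computation (W. Chen et al., 2026). We study the question behind CDRE: how much information about $p$ has to survive if the drift follows no known model?

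Two answers suggest themselves. To preserve $2^k$ expectations within $\epsilon$, one can store $O(k/\epsilon^2)$ raw points at $d$ bits each. For itemset frequencies, no stand-alone summary does essentially better (Liberty et al., 2016). But the stream is side information in the sense of Wyner and Ziv (1976). If $p$ and $q_t$ were known exactly and had bounded ratio, one-shot coding with shared randomness would store the same points at $O(1)$ bits each (Braverman and Rao, 2014; Li and Anantharam, 2021). We show that with polynomially many samples the worst-case cost is about $\sqrt d$ bits per point.

The closest earlier results concern two-sample testing with limited communication or memory (Andoni et al., 2019; Diakonikolas et al., 2019). They test equality of distributions in total variation, which takes a number of samples exponential in $d$. Our rate $k\sqrt d/\epsilon^2$ also appears as the sample complexity of private query release (Hardt and Rothblum, 2010; Bun et al., 2014; Lyu and Talwar, 2024). Our upper bound borrows an algorithm from that field. Our lower bound needs a different argument, because it must hold when samples are plentiful.

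Our contributions are:

*i)* an estimator that uses $O(k\sqrt d/\epsilon^2+\log T)$ bits for any finite class of bounded critics, given a bounded second moment of the ratio and polynomial batch size (Theorem 1);

*ii)* a worst-case lower bound that matches it up to a factor polylogarithmic in the batch size (Theorem 2), proved with a new inequality for influences on a Gaussian tree;

*iii)* consequences for drift detection, multiple original distributions, and every class of binary critics (Theorem 3 and Corollaries 2 and 3).

Sec. 2 states the problem. Sec. 3 presents the estimator and the lower bounds, Sec. 4 gives applications, and Sec. 5 discusses what remains open. The proofs for Sec. 3 are in Appx. A.

## 2 Preliminaries

### 2.1 Density ratio estimation by moment matching

Write $p[g]=\mathbb E_p\,g$. The KL importance estimation procedure, KLIEP (Sugiyama et al., 2008), fits a ratio $r_\psi=e^{\psi}/q[e^\psi]$ by minimizing

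$$\mathrm{KL}(p\,\|\,r_\psi q)=\mathrm{KL}(p\,\|\,q)-\big(p[\psi]-\log q[e^{\psi}]\big). \tag{1}$$

The minimizer depends on $p$ only through the expectations $p[\psi]$. When $\psi$ is linear in some features, it makes the reweighted $q$ reproduce their means under $p$. Moment matching methods (Huang et al., 2007) take this property as the goal. We do the same, since it remains meaningful when no ratio model is correct.

### 2.2 The problem setting

Let $\mathcal X$ be a set of at most $2^d$ points. Let $\mathcal G$ be a class of at most $2^k$ *critics* $g:\mathcal X\to[-1,1]$, such as all networks of one architecture with $k$ bits of parameters. Here $d,k\ge1$ are integers. Put $\|p-q\|_{\mathcal G}=\max_{g\in\mathcal G}|p[g]-q[g]|$.

At time $0$ we see a batch $X_0$ of $n$ independent samples from $p$. At each time $t=1,\dots,T$ we see a batch $X_t$ of $n$ independent samples from $q_t$. The empirical distribution of a batch $X$ is $\hat X$.

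A *$B$-bit estimator*, with $B\ge1$, computes a state $M_0\in\{0,1\}^B$ from $X_0$. At time $t$ it computes its output and a new state $M_t\in\{0,1\}^B$ from $(M_{t-1},X_t)$. Its rules may be randomized and may depend on $\mathcal X$, $\mathcal G$ and the numerical parameters. We do not charge for these fixed rules or for workspace within a step. A retained batch is part of the state and is charged.

The output is a set of weights $\hat r_t\ge0$ on $X_t$ with $\hat X_t[\hat r_t]=1$. It is *$\epsilon$-accurate* if the numbers $Y_t(g)=\hat X_t[\hat r_t\,g]$ satisfy

$$|Y_t(g)-p[g]|\le\epsilon\qquad\text{for all } g\in\mathcal G. \tag{2}$$

Our lower bounds allow the estimator more. It may report any numbers $Y_t(g)$ satisfying (2), it has free random bits shared across time, and at time $t$ it is told $q_t$ exactly.

## 3 The Memory of Continual Density Ratio Estimation

***Notations***: Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants that may change between statements.

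### 3.1 The basic form of the estimator

We map the original batch to a word $W(X_0)$ that describes an approximation of $p$. The word is too long to keep, so we store a short random hash of it, together with the hash seed.

Each later batch narrows the word down to a list. Given parameters $K$ and $\eta$, call a batch $X$ *compatible* with a batch $Z$ if some distribution $p'$ satisfies

$$\mathrm{KL}(p'\,\|\,\hat Z)\le K,\qquad \|p'-\hat X\|_{\mathcal G}\le\eta. \tag{3}$$

At time $t$ the estimator forms the list

$$\mathcal L(X_t)=\{W(X): X\in\mathcal X^n\text{ is compatible with }X_t\}$$

and selects the word with the stored hash. The memory needed is about $\log|\mathcal L(X_t)|$. The task is therefore to choose $W$ so that every list is short.

### 3.2 An instantiation by multiplicative weights

***Assumptions***: For a known $\Lambda\in[1,2^d]$ and every $t\le T$, the support of $q_t$ contains that of $p$, and $q_t[(p/q_t)^2]\le\Lambda$. The distribution $q_t$ may depend on all earlier batches and outputs, but its choice has no access to the stored hash or seed.

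Fix $\epsilon,\delta\in(0,1)$. Add the negative of each critic to $\mathcal G$, so that $|\mathcal G|\le2^{k+1}$, and set

$$\alpha=\frac{\epsilon}{10},\quad J=\Big\lceil\frac d{\alpha^2}\Big\rceil,\quad \beta=\frac{k+1}{\alpha},\quad \eta=\frac1{\sqrt J},\quad K=\log(12\Lambda),\quad R=5\beta\sqrt{JK}.$$

A *word* is a sequence $w=(g_1,\dots,g_J)\in\mathcal G^J$. Let $\mu_1$ be uniform on $\mathcal X$ and let $\mu_{j+1}\propto\mu_je^{\alpha g_j}$. The word describes the distribution $\tilde p_w=\frac1J\sum_{j\le J}\mu_j$. For a distribution $\rho$ on $\mathcal X$, define a law on words by

$$P_\rho(w)=\prod_{j=1}^J\frac{\exp\{\beta(\rho-\mu_j)[g_j]\}}{\sum_{g\in\mathcal G}\exp\{\beta(\rho-\mu_j)[g]\}}. \tag{4}$$

This is a fixed-step form of the algorithm of Hardt, Ligett and McSherry (2012), and Lemma 1 is its standard accuracy guarantee. Lemma 3 is a random coding argument in the style of Braverman and Rao (2014). Bun et al. (2023) use correlated sampling in a related way to make private algorithms replicable.

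**Lemma 1.** *For every $\rho$, a word $w\sim P_\rho$ satisfies $\|\tilde p_w-\rho\|_{\mathcal G}\le4\alpha$ with probability at least $1/2$.*

**Lemma 2.** *For every batch $Z$ there is a law $Q_Z$ on words such that $P_{\hat X}(w)\le e^RQ_Z(w)$ for all $w$ and all $X$ compatible with $Z$.*

**Lemma 3.** *There is a map $W:\mathcal X^n\to\mathcal G^J$ with $\|\tilde p_{W(X)}-\hat X\|_{\mathcal G}\le4\alpha$ for every $X$ and $|\mathcal L(Z)|\le12nd\,e^R$ for every $Z$.*

**Lemma 4.** *Let $\kappa=\log(3\cdot2^{k+3}T/\delta)$ and $n\ge100\Lambda J\kappa$. With probability at least $1-2\delta/3$, we have $\|\hat X_0-p\|_{\mathcal G}\le\eta$, and $X_0$ is compatible with each of $X_1,\dots,X_T$.*

**Theorem 1.** *Under the assumptions above, let $n\ge C\Lambda d\,(k+\log(T/\delta))/\epsilon^2$. There is an estimator with*

$$B\le C\left(\frac{k\sqrt{d\log(2\Lambda)}}{\epsilon^2}+\log\frac T\delta\right)$$

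*that never changes its state after time $0$. With probability at least $1-\delta$, at all times $t\le T$ it outputs $\epsilon$-accurate weights and recovers one and the same distribution $\tilde p$, which satisfies $\|\tilde p-p\|_{\mathcal G}\le\epsilon/2$.*

The square root comes from Lemma 2, where $Q_Z$ runs (4) on a subsample of $Z$ of size $s$. Drift costs $sK$ and subsampling noise costs $J\beta^2/(2s)$, and we balance the two.

### 3.3 A matching lower bound

A bounded ratio keeps the means of two product distributions close in Euclidean norm, which is the situation where linear sketches work. Our hard distributions are instead hierarchical mixtures whose weights drift slightly at every level.

***Construction***: Fix integers $m,D\ge1$ and $n\ge2$, and numbers $\lambda\in(0,1/4]$ and $\vartheta\in(0,1]$. Take $m$ complete binary trees of depth $\ell=\lceil2\log_2n\rceil$. Their roots are $i=1,\dots,m$, and $V$ is the set of non-root nodes. For a leaf $v$, let $\mathrm{path}(v)\subset V$ be the $\ell$ non-root nodes leading to $v$, including $v$ itself.

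Every node $u$ carries a vector $\xi_u\in\mathbb R^D$. A leaf $v$ of tree $i$ has location

$$\theta_v=\xi_i+\ell^{-1/2}\sum_{u\in\mathrm{path}(v)}\xi_u. \tag{5}$$

Every $u\in V$ also carries a level $a_u\in\mathbb Z_N$, where $N=\lceil6\ell^2\log(n\ell)/\vartheta\rceil$. With $|a_u|$ denoting cyclic distance from $0$, put

$$f(a_u)=\min\Big\{1,\frac{e^{\vartheta|a_u|/\ell}}{n\ell}\Big\},\qquad \pi_v(a)=\frac12\prod_{u\in\mathrm{path}(v)}f(a_u).$$

The distribution $p_{a,\xi}$ on $[m]\times\{\pm1\}^D$ is sampled as follows. Choose a uniform tree $i$ and a uniform leaf $v$ in it. With probability $\pi_v(a)$ the sample is *active*, and $z_1,\dots,z_D$ are independent signs with means $\lambda\sin\theta_{vj}$. Otherwise $z$ is uniform. The sample is $(i,z)$.

Now take independent random variables $\xi$ standard Gaussian, $b$ uniform on $\mathbb Z_N^V$, and $\mathbf e$ uniform on $\{0,1\}^V$. The original distribution has levels $a=b+\mathbf e$, and the drifted one will have levels $b$. Let $M$ be any $B$-bit randomized function of $n$ samples from $p_{a,\xi}$. Write $\Pi(b,\xi)$ for the law of $M$ given $(b,\xi)$, and define the unit vector

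$$\Psi(\xi)=N^{-|V|/2}\Big(\sqrt{\Pi(b,\xi)(x)}\Big)_{b\in\mathbb Z_N^V,\ x\in\{0,1\}^B}.$$

It depends on $\xi$ only through the leaf locations.

Let $\xi^u$ be $\xi$ with $\xi_u$ redrawn, and let $\xi^{ij}$ be $\xi$ with coordinate $j$ of root $i$ redrawn. Define the influence $\mathrm{Inf}_u=\frac12\mathbb E\|\Psi(\xi)-\Psi(\xi^u)\|^2$, and define $\mathrm{Inf}_{ij}$ likewise. Put

$$A=\sum_{u\in V}\mathrm{Inf}_u,\qquad \mathcal I=\sum_{\text{leaves }v}\mathbb E\|\nabla_{\theta_v}\Psi\|^2,\qquad \Delta=\frac2{mD}\sum_{i,j}\mathrm{Inf}_{ij}.$$

Thus $\Delta$ measures how much the state reveals about a typical root coordinate.

**Lemma 5** (influences on a tree). *Let $\Psi$ be any smooth function of the leaf locations that has bounded gradient and takes values in a Euclidean unit sphere. Then*

$$\sum_{i,j}\mathrm{Inf}_{ij}\le\sqrt{2D\,(m+A)\,(\ell A+\mathcal I)}.$$

**Lemma 6.** *For a $B$-bit state, $A\le12N^2B$.*

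**Lemma 7.** *For a $B$-bit state, $\Psi$ satisfies the hypotheses of Lemma 5, and $\mathcal I\le B$.*

**Lemma 8.** *For a $B$-bit state, $\Delta^2\le CB\log^7n\,/\,(\vartheta^2m\sqrt D)$.*

Informally, a small state cannot depend on many nodes, since a chain of small drifts can fade any node out. It also cannot depend strongly on the leaves, since each is rarely sampled. Lemma 5 then forces its dependence on the roots to be weak.

**Theorem 2.** *Let $0<\gamma\le1$, $0<\epsilon\le c\gamma$, $k\ge C\log(d/\epsilon)$ and $d\ge C\log(k/\epsilon)$. There are a domain of at most $2^d$ points and a class of at most $2^k$ critics with the following property for every $n\ge2$. Suppose an estimator is $\epsilon$-accurate at time $1$ with probability at least $2/3$ whenever $|\log(p/q_1)|\le\gamma$ everywhere. Then*

$$B\ge c\,\gamma^4\,\frac{k\sqrt d}{\epsilon^2\log^7n}.$$

Take $\gamma=\log2$ and $\Lambda=2$, and let $T$ and $n$ be polynomial in $dk/\epsilon$, with $n$ as large as Theorem 1 requires. The two theorems then determine the worst-case memory as $k\sqrt d/\epsilon^2$, up to a factor polylogarithmic in $dk/\epsilon$.

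The factor $\sqrt d$ is needed even to detect a large change.

**Theorem 3.** *Let $\mathcal X=\{\pm1\}^d$, $n\ge2$ and $0<\gamma\le10^{-3}$. Suppose a $B$-bit estimator distinguishes the following two cases at time $1$ with probability at least $2/3$:*

*(i) $|\log(p/q_1)|\le\gamma$ everywhere;*

*(ii) $1/2\le p/q_1\le2$ everywhere, and $\max_j|p[z_j]-q_1[z_j]|\ge1/128$.*

*Then $B\ge c\gamma^2\sqrt d/\log^7n$.*

For two kinds of estimator, slow drift and free access to recent data do not help.

**Corollary 1.** *Give the estimator free access to the $L$ latest batches. Consider only streams with $|\log(p/q_t)|\le\gamma$ and $|\log(q_{t-1}/q_t)|\le\gamma_0$, where $q_0=p$. For every $L$ and $\gamma_0>0$ there is a $T$ such that the bound of Theorem 2 holds for:*

*(a) estimators that never change their state after time $0$ and are $\epsilon$-accurate at time $T$ with probability at least $2/3$;*

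*(b) estimators that may rewrite their state, but with probability at least $3/4$ report the same $\epsilon$-accurate numbers at times $0$ and $T$.*

### 3.4 Multiple original distributions

Suppose there are $S$ original distributions, each with its own stream. Theorem 1 applies to each separately. Encoding them jointly saves at most logarithmic factors in the worst case.

**Corollary 2.** *In the setting of Theorem 2, let one $B$-bit state be computed from all $S$ original batches. If the estimate for each pair is $\epsilon$-accurate with probability at least $2/3$, then $B\ge c\gamma^4Sk\sqrt d/(\epsilon^2\log^7(Sn))$.*

### 3.5 The effective dimension of a critic class

Only the information that the critics extract from a point matters. For critics with values $\pm1$, the *dual VC dimension* $d^*$ is the largest number of critics on which the points of $\mathcal X$ realize every sign pattern.

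**Corollary 3.** *Let $\mathcal G$ be any class of at most $2^k$ critics with values $\pm1$ and $d^*\ge1$. Take $\epsilon=10^{-3}$, $T=1$, success probability $2/3$, ratios in $[1/2,2]$ and $n\ge Cd^*k^2$. The least possible memory lies between $c\sqrt{d^*}/\log^7n$ and $Ck^{3/2}\sqrt{d^*}$.*

## 4 Applications

We return to the three uses of CDRE proposed by Y. Chen et al. (2021). The positive statements below use the assumptions and batch size of Theorem 1.

### 4.1 Backward covariate shift

Let each point include its label, and let $\mathcal G$ contain the losses of a finite set of predictors, scaled to $[-1,1]$. By (2), the predictor with least weighted loss on $X_t$ has risk under $p$ within $2\epsilon$ of the best in the set. This holds at every $t\le T$, even if the conditional law of the label also drifts.

### 4.2 Tracing distribution shifts

Let $\mathcal G$ be a class of log-ratio models, and let $\hat\psi_t$ maximize $\tilde p[\psi]-\log\hat X_t[e^\psi]$ over $\mathcal G$. By Theorem 1 and Hoeffding's inequality, this objective is uniformly within $\epsilon$ of the bracket in (1), with probability at least $1-2\delta$. On that event,

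$$\mathrm{KL}(p\,\|\,r_{\hat\psi_t}q_t)\le\min_{\psi\in\mathcal G}\mathrm{KL}(p\,\|\,r_\psi q_t)+2\epsilon\qquad\text{for all }t\le T.$$

The true ratio need not belong to the model.

Conversely, take the models $\psi=\pm z_j/128$ on $\{\pm1\}^d$ and consider the KLIEP divergence $\max_\psi\{p[\psi]-\log q_1[e^\psi]\}$. In case (i) of Theorem 3 it is at most $\mathrm{KL}(p\|q_1)\le(e^\gamma-1)^2<2\cdot10^{-6}$. In case (ii), Hoeffding's lemma shows that it is at least $2^{-15}>3\cdot10^{-5}$. Estimating this single number within $10^{-5}$ therefore needs $\Omega(\sqrt d/\log^7n)$ bits. For ratios in $[1/2,2]$, Theorem 1 does it with $O(\sqrt d\log d)$ bits.

### 4.3 Evaluating generative models in continual learning

Here $q_t$ is the law of a generator that was trained on $X_0$ and later updated. Theorem 1 allows this dependence, and it allows updates guided by earlier scores.

Integral probability metrics and variational $f$-divergences (Nguyen et al., 2010) over $\mathcal G$ involve $p$ only through $p[g]$. Substituting $\tilde p$ changes each by at most $\epsilon/2$, so one record supports all of them. The second moment assumption is a real restriction here, since it excludes generators that drop a mode completely. It can be imposed in a fixed quantized feature space, and $d$ is then the bit length of a feature vector.

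## 5 Conclusion and discussion

With bounded but otherwise arbitrary drift and polynomial batches, the worst-case memory of CDRE is $k\sqrt d/\epsilon^2$ up to logarithmic factors. The stream saves a factor $\sqrt d$ over a replay buffer, and essentially no more.

Three questions remain open.

- Our estimator searches an exponentially large codebook, and we do not know an efficient version.
- We have not optimized the factor $\log^7n$ or the dependence on $\gamma$.
- Our lower bounds do not cover an estimator that receives the previous batch free of charge, rewrites its state, and also lets its answers vary over time. The original CDRE algorithm is of this kind if its retained batch is not counted. Such an estimator needs no memory at $T=1$, and we do not know whether the square-root law holds for it over long horizons.

## Appendix A: Proofs

### A.1 The upper bound

We use the following Chernoff bound. If $Y$ is a sum of independent $[0,1]$-valued variables and $\mathbb EY\le x$, then

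$$\Pr(Y\ge3x)\le e^{(e-1)x-3x}\le e^{-x}. \tag{6}$$

**Proof of Lemma 1.** Hoeffding's lemma gives

$$\mathrm{KL}(\rho\|\mu_j)-\mathrm{KL}(\rho\|\mu_{j+1})=\alpha\rho[g_j]-\log\mu_j[e^{\alpha g_j}]\ge\alpha(\rho-\mu_j)[g_j]-\alpha^2/2.$$

Sum over $j$ and use $\mathrm{KL}(\rho\|\mu_1)\le d\log2$ and $J\ge d/\alpha^2$. For every word,

$$\frac1J\sum_j(\rho-\mu_j)[g_j]\le\alpha\big(\log2+\tfrac12\big).$$

Under a law proportional to $e^{\beta\phi(g)}$, the mean of $\beta\phi$ equals $\log\sum_ge^{\beta\phi(g)}$ minus the entropy. It is therefore at least $\beta\max\phi-\log|\mathcal G|$. Since $\mathcal G$ is closed under negation,

$$\mathbb E\big[(\rho-\mu_j)[g_j]\,\big|\,g_1,\dots,g_{j-1}\big]\ge\|\rho-\mu_j\|_{\mathcal G}-\alpha\log2.$$

By convexity, $\mathbb E\|\rho-\tilde p_w\|_{\mathcal G}\le\alpha(2\log2+\frac12)<2\alpha$. Markov's inequality completes the proof. ∎

**Proof of Lemma 2.** Let $s=\lceil\beta\sqrt{J/K}\rceil$. Define $Q_Z(w)=\mathbb E\,P_{\hat U}(w)$, where $U$ consists of $s$ independent draws from $\hat Z$.

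Fix $w$, which fixes every $\mu_j$, and take $p'$ as in (3). If $U$ is instead drawn from $p'$, Hoeffding's lemma gives $\mathbb E\,e^{\beta\hat U[g]}\le e^{\beta p'[g]+\beta^2/(2s)}$. Applying Jensen's inequality to the logarithm of each denominator in (4) yields

$$\mathbb E_{U\sim(p')^s}\log P_{\hat U}(w)\ge\log P_{p'}(w)-\frac{J\beta^2}{2s}.$$

A change of measure and Jensen's inequality give

$$\log Q_Z(w)\ge\mathbb E_{U\sim(p')^s}\log P_{\hat U}(w)-s\,\mathrm{KL}(p'\|\hat Z).$$

Replacing $p'$ by $\hat X$ moves each exponent in (4) by at most $\beta\eta$, so $\log P_{\hat X}(w)\le\log P_{p'}(w)+2J\beta\eta$. Together,

$$\log\frac{P_{\hat X}(w)}{Q_Z(w)}\le2\beta\sqrt J+sK+\frac{J\beta^2}{2s}\le2\beta\sqrt J+K+\tfrac32\beta\sqrt{JK}.$$

This is at most $R$, because $1\le K\le\beta^2J$. ∎

**Proof of Lemma 3.** Draw independent variables $U_w$ uniform on $[0,1]$. Call $w$ *available* for $X$ if $U_w\le4nd\,P_{\hat X}(w)$. By Lemma 1, the probability that no available word satisfies $\|\tilde p_w-\hat X\|_{\mathcal G}\le4\alpha$ is at most $e^{-2nd}$.

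For each $Z$, the set $\mathcal L'(Z)=\{w:U_w\le4nd\,e^RQ_Z(w)\}$ has expected size at most $4nd\,e^R$. By (6), its size exceeds $12nd\,e^R$ with probability at most $e^{-4nd}$.

There are at most $2^{nd}$ batches, and $2\cdot2^{nd}e^{-2nd}<1$. So some choice of the $U_w$ avoids all these events. Fix it, and let $W(X)$ be an available word within $4\alpha$ of $\hat X$. By Lemma 2, $\mathcal L(Z)\subseteq\mathcal L'(Z)$. ∎

**Proof of Lemma 4.** Put $\sigma=\sqrt{\Lambda\kappa/n}\le\eta/10$ and $\tau=\Lambda/\sigma$. By Hoeffding's inequality, $\|\hat X_0-p\|_{\mathcal G}\le2\sigma$ except with probability $\delta/3$.

Fix $t$ and condition on the past. Let $r=p/q_t$ and $\bar r=\min(r,\tau)$. Then $q_t[r-\bar r]\le q_t[r^2]/\tau\le\sigma$. For each $g\in\mathcal G\cup\{1\}$, Bernstein's inequality gives, except with probability $2e^{-\kappa}$,

$$|\hat X_t[\bar rg]-q_t[\bar rg]|\le\sqrt{2\Lambda\kappa/n}+\frac{4\tau\kappa}{3n}\le3\sigma.$$

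In that case $|\hat X_t[\bar rg]-p[g]|\le4\sigma$. The sum of $\bar r^2/\tau^2$ over the batch has mean at most $\kappa$, so (6) gives $\hat X_t[\bar r^2]\le3\Lambda$ except with probability $e^{-\kappa}$. These failure probabilities total at most $2^{k+3}e^{-\kappa}=\delta/(3T)$.

Outside these events, let $p'=\bar r\hat X_t/\hat X_t[\bar r]$. Since $|\hat X_t[\bar r]-1|\le4\sigma\le1/2$, we get $\|p'-p\|_{\mathcal G}\le8\sigma$. Hence $\|p'-\hat X_0\|_{\mathcal G}\le\eta$. By Jensen's inequality,

$$\mathrm{KL}(p'\|\hat X_t)\le\log\frac{\hat X_t[\bar r^2]}{\hat X_t[\bar r]^2}\le\log(12\Lambda).$$

A union bound over $t$ completes the proof. ∎

**Proof of Theorem 1.** Discard surplus samples, so that $n=\lceil100\Lambda J\kappa\rceil$, and take $W$ from Lemma 3. Write each word as $J(k+1)$ bits. Read these as the coefficients of a polynomial over the field with $2^{B'}$ elements, where

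$$B'=\big\lceil\log_2\big(36\,nd\,e^RJ(k+1)\,T/\delta\big)\big\rceil.$$

The state consists of a uniformly random field element and the value there of the polynomial of $W(X_0)$. Its length is $2B'=O(R+\log(T/\delta))$, which is the stated bound. Two distinct words collide with probability at most $J(k+1)2^{-B'}$.

Having decoded a word $w$ at time $t$, the estimator chooses $p''$ with $\mathrm{KL}(p''\|\hat X_t)\le K$ and $\|p''-\tilde p_w\|_{\mathcal G}\le5\alpha$. Such a distribution exists by (3), Lemma 3 and $\eta\le\alpha$. It outputs $\tilde p=\tilde p_w$ and $\hat r_t=p''/\hat X_t$.

Consider an ideal run in which the decoder returns $W(X_0)$ whenever that word is on its list, and reports failure otherwise. In this run all the lists are independent of the seed. So the probability that some list contains another word with the stored hash is at most $\delta/3$.

Outside this event and the failure event of Lemma 4, the real run coincides with the ideal one and always decodes $W(X_0)$. Then $\|\tilde p-p\|_{\mathcal G}\le4\alpha+\eta\le\epsilon/2$ and $\|p''-p\|_{\mathcal G}\le\epsilon$. ∎

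### A.2 The influence bounds

Let $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. We use the standard inequalities $H^2\le\mathrm{KL}$, $H^2\le2\,\mathrm{TV}$ and $\mathrm{TV}\le H$. By definition,

$$2\,\mathrm{Inf}_u=\mathbb EH^2\big(\Pi(b,\xi),\Pi(b,\xi^u)\big),$$

and likewise for $\mathrm{Inf}_{ij}$. Nothing in this subsection requires the tree of each sample to be uniform. It is enough that the trees are chosen independently of $(b,\mathbf e,\xi)$.

**Proof of Lemma 5.** We apply the cutset argument of Nash-Williams (1959) to each Hermite coefficient, with a cut that depends on the coefficient.

Expand $\Psi=\sum_\omega\hat\Psi(\omega)h_\omega(\xi)$ in orthonormal Hermite polynomials. The multi-index $\omega$ has one block $\omega_u\in\mathbb Z_{\ge0}^D$ for each node, and $|\omega_u|$ denotes the sum of its entries. By Parseval's identity, $\nu(\omega)=\|\hat\Psi(\omega)\|^2$ is a probability distribution, and

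$$\mathrm{Inf}_u=\nu(\omega_u\ne0),\qquad\mathrm{Inf}_{ij}=\nu(\omega_{ij}\ne0).$$

Let $F_{uj}(\omega)$ be the Hermite coefficient at $\omega$ of $\sum_v\partial\Psi/\partial\theta_{vj}$, where the sum runs over the leaves at or below $u$. By (5), this sum equals $\partial\Psi/\partial\xi_{ij}$ for a root $i$, and $\sqrt\ell\,\partial\Psi/\partial\xi_{uj}$ for $u\in V$. Gaussian integration by parts gives

$$\|F_{ij}(\omega)\|^2=(\omega_{ij}+1)\,\nu(\omega+1_{ij}),\qquad\|F_{uj}(\omega)\|^2=\ell\,(\omega_{uj}+1)\,\nu(\omega+1_{uj}). \tag{7}$$

Here $1_{uj}$ is the unit multi-index at $(u,j)$.

Given $\omega$, descend from root $i$ along every path. Stop at the first non-root node with $\omega_u=0$, or at the leaf if there is none. Let $\mathcal C_i(\omega)$ be the set of stopping nodes. It meets each root-to-leaf path exactly once, and it does not depend on $\omega_i$. The parent of each stopping node is a root or has a nonzero block. Hence

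$$\mathbb E_\nu\sum_i|\mathcal C_i|\le2(m+A). \tag{8}$$

Because $\mathcal C_i(\omega)$ is a cut, $F_{ij}(\omega)=\sum_{u\in\mathcal C_i(\omega)}F_{uj}(\omega)$. By Cauchy–Schwarz,

$$\frac{\|F_{ij}(\omega)\|^2}{|\mathcal C_i(\omega)|}\le\sum_{u\in\mathcal C_i(\omega)}\|F_{uj}(\omega)\|^2. \tag{9}$$

Sum (9) over $i$, $j$ and $\omega$. Since $\mathcal C_i(\omega)=\mathcal C_i(\omega+1_{ij})$, (7) shows that the left side sums to $\mathbb E_\nu\sum_i|\omega_i|/|\mathcal C_i|$.

On the right side, every term has $\omega_u=0$ or has $u$ a leaf. By (7), terms of the first kind contribute at most

$$\ell\sum_{u\in V}\sum_j\sum_{\omega:\,\omega_u=0}\nu(\omega+1_{uj})=\ell\sum_{u\in V}\nu(|\omega_u|=1)\le\ell A.$$

By Parseval's identity, terms of the second kind contribute at most $\mathcal I$. Therefore

$$\mathbb E_\nu\sum_i\frac{|\omega_i|}{|\mathcal C_i|}\le\ell A+\mathcal I. \tag{10}$$

The block $\omega_i$ has at most $\min(D,|\omega_i|)\le\sqrt{D|\omega_i|}$ nonzero entries. So Cauchy–Schwarz with (8) and (10) gives

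$$\sum_{i,j}\mathrm{Inf}_{ij}\le\sqrt D\;\mathbb E_\nu\sum_i\sqrt{|\omega_i|}\le\sqrt{2D(m+A)(\ell A+\mathcal I)}.\qquad∎$$

**Proof of Lemma 6.** The first step follows the information method of Bar-Yossef et al. (2004). Put

$$E_u=\mathbb EH^2\big(\Pi(b,\xi),\Pi(b+1_u,\xi)\big).$$

Let $\Pi^{u,x}(b,\xi)$ be the law of $M$ given $b$, $\xi$ and $\mathbf e_u=x$. Then $\Pi^{u,1}(b,\xi)=\Pi^{u,0}(b+1_u,\xi)$, since both have $a_u=b_u+1$. Apply the triangle inequality through this common law. As $b+1_u$ is uniform,

$$E_u\le2\sum_{x\in\{0,1\}}\mathbb E\,\mathrm{KL}\big(\Pi^{u,x}(b,\xi)\,\|\,\Pi(b,\xi)\big)=4\,I(M;\mathbf e_u\mid b,\xi).$$

The $\mathbf e_u$ are independent given $(b,\xi)$, so

$$\sum_{u\in V}E_u\le4\,I(M;\mathbf e\mid b,\xi)\le4B\log2\le3B.$$

Let $b^{u\to0}$ be $b$ with $b_u$ set to $0$. Moving $b_u$ to $0$ uses each of the $N$ edges of the cycle at most once. By Cauchy–Schwarz,

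$$\mathbb EH^2\big(\Pi(b,\xi),\Pi(b^{u\to0},\xi)\big)\le N^2E_u. \tag{11}$$

When $b_u=0$ we have $a_u\in\{0,1\}$, so $\pi_v(a)\le1/(n\ell)$ for every leaf $v$ at or below $u$. Only active samples from those leaves depend on $\xi_u$. Let $n_u$ be the expected number of samples whose leaf lies at or below $u$. Coupling all the other samples gives

$$H^2\big(\Pi(b^{u\to0},\xi),\Pi(b^{u\to0},\xi^u)\big)\le\frac{2n_u}{n\ell}. \tag{12}$$

Now pass from $(b,\xi)$ to $(b,\xi^u)$ through $(b^{u\to0},\xi)$ and $(b^{u\to0},\xi^u)$. The first and last steps obey (11), and the middle step obeys (12). Since $\sum_{u\in V}n_u=n\ell$,

$$2A\le3\,(2N^2\cdot3B+2)\le24N^2B.\qquad∎$$

**Proof of Lemma 7.** Each probability $\Pi(b,\xi)(x)$ is a smooth periodic function of $\theta$. The set of batches with positive probability does not depend on $\theta$, so this function is either identically zero or bounded away from zero. Hence $\Psi$ is smooth with bounded gradient.

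The rest is a Fisher information bound of the type in Barnes et al. (2020). Fix $b$ and $\xi$. Let $U$ record $\mathbf e$, the leaf of every sample, and which samples are active. Its law does not depend on $\theta$. Given $U$, the signs $z_{sj}$ of the samples $s=1,\dots,n$ are independent. For an active sample $s$ from leaf $v$, put

$$\sigma_{sj}=\frac{\lambda z_{sj}\cos\theta_{vj}}{1+\lambda z_{sj}\sin\theta_{vj}},$$

and put $\sigma_{sj}=0$ for inactive samples. Then $|\sigma_{sj}|\le1$ and $\mathbb E[\sigma_{sj}\mid U]=0$. The score of the complete data for $\theta_{vj}$ is $\Gamma_{vj}=\sum_{s\text{ from }v}\sigma_{sj}$.

Let $n_{\max}$ be the largest number of samples from one leaf. By Jensen's inequality and Cauchy–Schwarz,

$$4\sum_{v,j}\big\|\partial_{\theta_{vj}}\sqrt{\Pi(b,\xi)}\big\|^2=\sum_{v,j}\mathbb E\big[\mathbb E[\Gamma_{vj}\mid M]^2\big]\le\mathbb E\Big[n_{\max}\sum_{s,j}\mathbb E[\sigma_{sj}\mid M,U]^2\Big].$$

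Condition on any value of $U$. By Pinsker's inequality, the inner sum has mean at most $2\sum_{s,j}I(z_{sj};M)$. By independence of the signs, this is at most $2B\log2$.

Finally, $n_{\max}$ is at most one plus the number of pairs of samples that share a leaf. So $\mathbb En_{\max}\le1+\binom n22^{-\ell}\le3/2$. Averaging over $b$ and $\xi$ gives $\mathcal I\le\frac34B\log2\le B$. ∎

**Proof of Lemma 8.** Put $x=\ell N^2B/(m\sqrt D)$. Lemmas 5–7 give

$$\Delta^2\le\frac{8(m+A)(\ell A+\mathcal I)}{m^2D}\le C(x+x^2).$$

Also $\Delta\le2$, so $\Delta^2\le Cx$. It remains to note that $\ell N^2\le C\log^7n/\vartheta^2$. ∎

### A.3 The lower bounds

We first record two properties of the construction.

*Ratios.* Adjacent levels change $\log f$ by at most $\vartheta/\ell$. Passing from $a$ to $b$ therefore changes $\log\pi_v$ by at most $\vartheta$. The same holds for $\log(1-\pi_v)$, because $\pi_v\le1/2$. Changing the $j$th coordinate of all the roots multiplies each mixture component pointwise by a factor between $\frac{1-\lambda}{1+\lambda}$ and $\frac{1+\lambda}{1-\lambda}$. If $\xi'$ results from such a change, then

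$$\Big|\log\frac{p_{a,\xi}}{p_{b,\xi}}\Big|\le\vartheta,\qquad\Big|\log\frac{p_{a,\xi}}{p_{b,\xi'}}\Big|\le\vartheta+\log\frac{1+\lambda}{1-\lambda}. \tag{13}$$

*Means.* The mean of $z_j$ in tree $i$ is $y_{ij}(a,\xi)=\lambda2^{-\ell}\sum_v\pi_v(a)\sin\theta_{vj}$, where the sum runs over the leaves of that tree. It lies in $[-\lambda/2,\lambda/2]$.

At most $3\ell\log(n\ell)/\vartheta\le N/(2\ell)$ levels have $f<1$. Since $a$ is uniform, $\mathbb E\pi_v(a)\ge1/4$. Moreover, $\theta_{vj}-\xi_{ij}$ is standard normal and independent of $\xi_{ij}$. Hence

$$\mathbb E[y_{ij}\sin\xi_{ij}]\ge\frac\lambda4\cdot e^{-1/2}\cdot\frac{1-e^{-2}}2\ge\frac\lambda{16}. \tag{14}$$

In the next two proofs we reduce the error probability to $1/200$. To do so, run a constant number of independent copies on disjoint batches and take medians or a majority. This multiplies $B$ and $n$ by a constant. Lemma 8 holds for each value of the shared random bits, so it also holds for $\Delta$ averaged over them.

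**Proof of Theorem 2.** Set $\vartheta=\gamma/2$, $\lambda=\gamma/5$, $D=\lfloor d/2\rfloor$ and $k'=\lfloor k/2\rfloor$. Let $h$ be the largest power of two with $2\epsilon\sqrt{3h}\le\lambda/64$, and let $m=k'h$. For small $c$ we have $h\ge4$, and $h$ has order $\gamma^2/\epsilon^2$.

*The critics.* We combine coordinates with reconstruction queries, following the composition idea of Bun et al. (2014). Polynomials of degree at most three over $\mathbb F_h$ give a family of $h^4$ vectors $\chi\in\{\pm1\}^h$ whose entries are uniform and four-wise independent. For $y\in\mathbb R^h$ we have $\mathbb E\langle\chi,y\rangle^2=\|y\|_2^2$ and $\mathbb E\langle\chi,y\rangle^4\le3\|y\|_2^4$. Hölder's inequality then gives

$$\mathbb E|\langle\chi,y\rangle|\ge\|y\|_2/\sqrt3\ge\|y\|_1/\sqrt{3h}.$$

Let $\Sigma\subset\{\pm1\}^m$ consist of all vectors $(\pm\chi,\dots,\pm\chi)$, with a free sign on each of the $k'$ blocks. Choosing the best signs and averaging over $\chi$ gives

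$$\max_{\varsigma\in\Sigma}\langle\varsigma,y\rangle\ge\|y\|_1/\sqrt{3h}\qquad\text{for all }y\in\mathbb R^m. \tag{15}$$

The critics are $g_{j,\varsigma}(i,z)=\varsigma_iz_j$ on $\mathcal X=[m]\times\{\pm1\}^D$. The hypotheses on $k$ and $d$ ensure that $|\mathcal G|\le Dh^42^{k'}\le2^k$ and $|\mathcal X|\le2^d$.

*The instance.* Choose $j$ uniformly from $[D]$. Obtain $\xi'$ from $\xi$ by redrawing $\xi_{1j},\dots,\xi_{mj}$. Take $p=p_{a,\xi}$, $q_1=p_{b,\xi'}$ and $M=M_0$. By (13), $|\log(p/q_1)|\le\gamma$. At time $1$ we reveal $(b,\xi',j)$, which determines $q_1$.

*Accuracy forces correlation.* Write $y=(y_{ij}(a,\xi))_{i\le m}$, so that $p[g_{j,\varsigma}]=\langle\varsigma,y\rangle/m$. Let $\hat y\in[-\lambda/2,\lambda/2]^m$ minimize

$$\max_{\varsigma\in\Sigma}\big|\langle\varsigma,\hat y\rangle/m-Y_1(g_{j,\varsigma})\big|.$$

When the estimator is accurate, (15) gives $\|\hat y-y\|_1/m\le2\epsilon\sqrt{3h}\le\lambda/64$. In all cases this quantity is at most $\lambda$. Its mean is therefore at most $\lambda/32$, and (14) gives

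$$\frac1m\sum_i\mathbb E[\hat y_i\sin\xi_{ij}]\ge\frac\lambda{32}. \tag{16}$$

*Small memory prevents correlation.* Given $(b,\xi,\xi',j)$, the state has law $\Pi(b,\xi)$ and is independent of $X_1$. Fix $i$ and replace the state by a draw from $\Pi(b,\xi^{ij})$. Given $j$, the resulting $\hat y_i$ is independent of $\xi_{ij}$, so $\hat y_i\sin\xi_{ij}$ has mean zero. Since $|\hat y_i\sin\xi_{ij}|\le\lambda/2$, undoing the replacement gives

$$\mathbb E[\hat y_i\sin\xi_{ij}]\le\lambda\,\mathbb E\,\mathrm{TV}\big(\Pi(b,\xi),\Pi(b,\xi^{ij})\big).$$

The average of the right side over $i$ is at most $\lambda\sqrt\Delta$. With (16), this gives $\Delta\ge2^{-10}$. Lemma 8 yields $B\ge c\vartheta^2m\sqrt D/\log^7n$, which is the claimed bound. ∎

**Proof of Theorem 3.** Take $m=1$, $D=d$, $\vartheta=\gamma$, $\lambda=1/4$ and $p=p_{a,\xi}$. Compare two experiments. In the first, $q_1=p_{b,\xi}$, so case (i) holds by (13). In the second, $q_1=p_{b,\xi^{1j}}$ for a uniform $j$, and (13) puts the ratio in $[1/2,2]$.

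In the second experiment $q_1[z_j]$ is independent of $\xi_{1j}$ given $j$. So (14) implies $\mathbb E|p[z_j]-q_1[z_j]|\ge1/64$. This gap is always at most $1/4$, so case (ii) holds with probability at least $1/32$. The probabilities of answering (ii) in the two experiments thus differ by at least

$$\frac1{32}\cdot\frac{199}{200}-\frac1{200}>\frac1{40}.$$

On the other hand, $\xi$ and $\xi^{1j}$ are exchangeable. The second experiment therefore has the same law as one with $q_1=p_{b,\xi}$ and a state drawn from $\Pi(b,\xi^{1j})$. The difference in probabilities is consequently at most $\sqrt\Delta$. Lemma 8 completes the proof. ∎

**Proof of Corollary 1.** Given $p$ and $q$ with $|\log(p/q)|\le\gamma$, move linearly from $p$ to $q$ in enough steps to respect $\gamma_0$. Then stay at $q$ for $L$ further steps, and call the final time $T$. A decoder that knows $q$ can simulate the final window, which is independent of $X_0$. In case (a), this turns the estimator into one covered by Theorem 2.

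In case (b), treat all the estimator's random bits as shared. At time $0$, store a $(B+4)$-bit shared random hash of the reported vector. The decoder simulates the final window and lists the outputs produced by all $2^B$ possible states. With probability at least $3/4$, the vector from time $0$ is accurate and on this list. A different listed vector has the same hash with probability at most $1/16$. The decoder thus succeeds with probability greater than $2/3$, and Theorem 2 applies with $B+4\le5B$ bits. ∎

**Proof of Corollary 2.** Use a forest of $Sm$ trees and assign $m$ trees to each original distribution. The state is a function of $Sn$ samples, whose trees are chosen independently of $(b,\mathbf e,\xi)$. So Lemma 8 applies with $Sm$ and $Sn$ in place of $m$ and $n$. Inequality (16) holds for each group of trees. Averaging over the groups again gives $\Delta\ge2^{-10}$. ∎

**Proof of Corollary 3.** For the upper bound, merge points on which all critics agree. By the Sauer–Shelah lemma, at most $(2^k+1)^{d^*}\le2^{(k+1)d^*}$ points remain, and the ratio still lies in $[1/2,2]$. Apply Theorem 1 with $d=(k+1)d^*$ and $\Lambda=2$.

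For the lower bound, choose $2^{d^*}$ points that realize all sign patterns on $d^*$ critics, and identify them with $\{\pm1\}^{d^*}$. In case (i) of Theorem 3 with $\gamma=10^{-3}$, every coordinate mean moves by at most $e^\gamma-1<0.002$. In case (ii), some coordinate mean moves by more than $0.007$. An estimator with accuracy $10^{-3}$ that is told $q_1$ distinguishes these cases, so Theorem 3 applies. ∎
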